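# BAYESIAN SOCIAL LEARNING WITH PRUDENT AND NON-PRUDENT AGENTS CAN TAKE TIME NEARLY LINEAR IN THE NUMBER OF HYPOTHESES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how many agents a linear network needs to learn which of $K$ hypotheses is true. We use the model of Wang and Djurić, where each agent secretly ignores the previous decisions with probability $\xi$. We assume that the distributions of such a non-prudent decision under different hypotheses are at least $\delta$ apart in total variation. Non-prudent decisions alone then reveal the truth after $O(\delta^{-2}\ln K)$ agents. We show that the prudent decisions can cancel almost all of this information. For every $\xi\in(0,1)$, small $\delta$ and large $K$, we construct a data model with bounded likelihood ratios that needs $K^{1-O(\delta)}$ agents. The same model needs only $O(\ln K)$ agents at a prescribed smaller positive value of $\xi$. We also prove that the total expected error of the social belief is at most $30K/(\xi\delta)^2$. For fixed $\xi\in(0,1)$ and small $\delta\le 1/\ln K$, this bound is optimal up to a factor $O(\ln K)$. Finally, public randomization of $\xi$ restores the logarithmic dependence on $K$.

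*Index Terms*— social learning, non-prudent agents, multiple hypotheses, lower bounds, confounded learning

## 1. INTRODUCTION

In this paper, we examine how the speed of social learning depends on the number of hypotheses. Agents choose among $K$ hypotheses one after another, and each of them has a private observation and sees all the earlier decisions. If all the agents are Bayesian, they may herd on a wrong hypothesis [1, 2]. In [3], Wang and Djurić let each agent be *non-prudent* with probability $\xi$, in which case it uses only its own observation. They study the convergence of the expected social belief in the true hypothesis to one. They give no rate, but they observe in simulations that the convergence is faster for larger $\xi$.

Related models have mostly been studied with two hypotheses. Agents who discount the history appear in [4], and wrong beliefs about their frequency are treated in [5]. The closest quantitative work is [6]. There, for two hypotheses and symmetric binary observations, the authors find the optimal decay of $\xi$ over time and the constant in the resulting error of order $1/n$. The speed of learning without non-prudent agents is analyzed in [7, 8], also for two hypotheses. For many hypotheses, [9, 10, 11] give conditions for eventual learning by Bayesian agents. We know of no earlier bounds on how the learning time in the model of [3] grows with $K$.

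In [12], Smith and Sørensen show that the actions of agents with different preferences can offset each other, so that the history stops being informative. This is called confounded learning. It also arises when agents observe outcomes instead of actions [13], and it is generically removed by public payoff shocks [14]. We borrow the idea of cancellation from [12], and our remedy is in the spirit of [14]. In the model of [3], however, all the agents try to name the true hypothesis, and their decisions are observed exactly.

Here, we assume that a non-prudent decision separates every two hypotheses by $\delta$ in total variation. Since a constant fraction of the decisions are non-prudent, one may expect $O(\ln K)$ agents to suffice for fixed $\xi$ and $\delta$. We show that this is false for every $\xi\in(0,1)$. When $\delta$ is small, $K^{1-O(\delta)}$ agents may be needed, and raising $\xi$ may increase the learning time from logarithmic to nearly linear in $K$. We also show that the cancellation is never complete, and that $O(K)$ agents always suffice. Thus the best exponent of $K$ that is valid for all $\delta$ is exactly one.

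The remainder of the paper is arranged as follows. Section 2 defines the system and the loss, and Section 3 describes the belief update. The results are stated in Section 4, and the data model behind the lower bound is given in Section 5. Section 6 concludes, and the appendix contains the proofs.

## 2. PROBLEM STATEMENT

Let $\mathcal A$ be a set of $K\ge2$ indices, and let the index $\theta$ of the true hypothesis be uniform on $\mathcal A$. Agent $A_n$, $n\in\mathbb N^+$, has a private observation $y_n$. The observations are independent given $\theta$, with

$$\mathcal H_k:\quad y_n\sim\phi_k .$$

We call the known densities $(\phi_k)_{k\in\mathcal A}$ the *data model*.

Independently of everything else, $A_n$ is non-prudent with a known probability $\xi>0$, and otherwise it is prudent. Its decision is

$$\alpha_n=\begin{cases}\arg\max_k\ \phi_k(y_n)&\text{if it is non-prudent,}\\ \arg\max_k\ \pi_{k,n-1}\phi_k(y_n)&\text{if it is prudent,}\end{cases}\tag{1}$$

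where $\pi_{k,n}=p(\mathcal H_k\mid\alpha_{1:n})$ is the social belief and $\pi_{k,0}=1/K$. Ties are broken by an arbitrary fixed order of $\mathcal A$. The later agents see $\alpha_n$, but not the type of $A_n$.

Let $Q_k$ be the distribution of a non-prudent decision under $\mathcal H_k$. We call the data model *$\delta$-separated* if

$$\mathrm{TV}(Q_j,Q_k)\ge\delta>0\quad\text{for all }j\ne k,\tag{2}$$

where $\mathrm{TV}$ is the total variation distance. This condition says that the non-prudent decisions are informative. Without it, learning can fail even when $\xi=1$.

We write $\mathbb E_k$ for the expectation under $\mathcal H_k$, and $\mathbb E$ for its average over $k$. We measure the duration of learning by the *total loss*

$$L(\xi)=\sum_{n\ge0}\big(1-\mathbb E\,\pi_{\theta,n}\big).\tag{3}$$

Conditioning on the history gives $\mathbb E\,\pi_{\theta,n}=\mathbb E\sum_k\pi_{k,n}^2\le\mathbb E\max_k\pi_{k,n}$. A prudent $A_{n+1}$ is correct with probability at least $\mathbb E\max_k\pi_{k,n}$. Hence $L(\xi)$ is also an upper bound on the expected number of wrong prudent decisions.

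## 3. THE BAYESIAN LEARNING

Fix the current social belief $\pi$, and let $R_k$ be the distribution of a prudent decision under $\mathcal H_k$. It depends on $\pi$, but not otherwise on $\xi$. The action likelihood and the belief after decision $i$ are

$$l_k(i)=\xi Q_k(i)+(1-\xi)R_k(i),\qquad \pi_k'=\frac{\pi_kl_k(i)}{\sum_j\pi_jl_j(i)}.\tag{4}$$

By integrating over the decision regions of (1), we have for all $i$ and $k$,

$$Q_i(i)\ge Q_k(i),\qquad \pi_iR_i(i)\ge\pi_kR_k(i).\tag{5}$$

We track the learning with Bhattacharyya coefficients, a standard tool in hypothesis testing [15]. Let $x_k$ be the Euclidean unit vector with entries $x_k(i)=\sqrt{l_k(i)}$. The Cauchy–Schwarz inequality gives

$$\mathrm{TV}(l_j,l_k)\le\|x_j-x_k\|,\qquad\text{and so}\qquad\langle x_j,x_k\rangle\le1-\tfrac12\mathrm{TV}(l_j,l_k)^2.\tag{6}$$

We define $V(\pi)=\sum_{j\ne k}\sqrt{\pi_j\pi_k}$, where the sum is over ordered pairs. At the uniform prior, $V=K-1$. By (4),

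$$\mathbb E\,[V(\pi')\mid\pi]=\sum_{j\ne k}\sqrt{\pi_j\pi_k}\,\langle x_j,x_k\rangle.\tag{7}$$

Since $\sqrt{\pi_j\pi_k}\le1/2$ for $j\neq k$, we also have

$$1-\sum_k\pi_k^2\le\min\{1,V(\pi)/2\}.\tag{8}$$

## 4. THE ANALYSIS

We begin with a guarantee for all separated data models.

**Theorem 1** *For every $\delta$-separated data model with $K$ hypotheses and every $\xi\in(0,1]$,*

$$L(\xi)\le\frac{30(K-1)}{\xi^2\delta^2}.$$

*Proof:* See the appendix. The main step is that any cancellation of information in a decision $i$ makes this decision evidence in favor of $\mathcal H_i$. □

Our main result shows that this bound is nearly attained. In the rest of this section, we fix $\kappa\in(0,1/2]$ and set $C=10^8/\kappa^4$. We have not optimized this constant.

**Theorem 2** *Let $\xi_0\in[\kappa,1-\kappa]$, $0<\delta\le1/(3C)$, and $K=2^d$ with $d\ge7$. There is a $\delta$-separated data model with $K$ hypotheses, $3K-2$ possible observations, and likelihood ratios at most $48$, for which the following statements hold for every $\xi\in[\kappa,1]$. Let*

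$$T(\xi)=\frac1{\delta^2\big((\xi-\xi_0)^2+1/K\big)}.$$

*(a) For all the hypotheses $\mathcal H_k$ except one,*

$$\mathbb E_k\,\pi_{k,n}\le\frac4K+3e^{-1/(C\delta)}\qquad\text{whenever}\quad n\le\frac{T(\xi)}{CK^{C\delta}\ln K}.$$

*(b) For all $n$, we have $1-\mathbb E\,\pi_{\theta,n}\le K\exp\big(-n\kappa^2\delta^2(\xi-\xi_0)^2/2\big)$.*

*(c) The total loss satisfies*

$$\frac{T(\xi)}{2CK^{C\delta}\ln K}\le L(\xi)\le C\,T(\xi)\ln K.$$

*Proof:* The data model is given in Section 5 and is analyzed in the appendix. □

Thus the learning time has a sharp peak at $\xi=\xi_0$. Given any $0<\xi_1<\xi_0<1$, choose $\kappa\le\min\{\xi_1,1-\xi_0\}$ and a small fixed $\delta$. By (b), the network with parameter $\xi_1$ learns after $O(\ln K)$ agents. By (a), the network with the larger parameter $\xi_0$ has a small expected belief in the truth for $K^{1-O(\delta)}$ agents. The monotonicity seen in the simulations of [3] therefore does not hold in general.

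The delay affects the decisions as well. With likelihood ratios at most $48$, we have $\sum_i\pi_iR_i(i)\le48\max_i\pi_i$. Hence a prudent $A_{n+1}$ is correct with probability at most $48(\mathbb E\,\pi_{\theta,n})^{1/2}$.

**Corollary 1** *Let $\xi\in[\kappa,1-\kappa]$, $0<\delta\le1/(3C)$ and $K\ge128$. Let $L^*$ be the supremum of $L(\xi)$ over the $\delta$-separated data models with at most $K$ hypotheses. Then*

$$\frac{K^{1-C\delta}}{4C\delta^2\ln K}\le L^*\le\frac{30K}{\xi^2\delta^2}.$$

*Proof:* The upper bound is Theorem 1. For the lower bound, apply Theorem 2(c) with $\xi_0=\xi$ and the largest power of two not exceeding $K$. □

For fixed $\kappa$ and $\delta\le1/\ln K$, the two bounds differ by a factor $O(\ln K)$. Moreover, for no $\varepsilon>0$ can the bound of Theorem 1 be replaced by one of the form $f(\xi,\delta)K^{1-\varepsilon}$.

The data model of Theorem 2 is tuned to one value of $\xi$. If we allow likelihoods to vanish, a single data model causes a polynomial delay on a whole interval of values.

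**Corollary 2** *For every $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that, for infinitely many $K$, some $\delta$-separated data model with $K$ hypotheses has the following property. For every $\xi\in[\kappa,1-\kappa]$, we have $L(\xi)\ge K^{1/3-\varepsilon}$, and there is a $k$ with $\mathbb E_k\,\pi_{k,n}\le\varepsilon$ for all $n\le K^{2/3-\varepsilon}$.*

*Proof:* Choose $\delta$ so that $C\delta\le\min\{\varepsilon,1/3\}$ and $3e^{-1/(C\delta)}\le\varepsilon/2$. Let $m$ be a large power of four, and split $[\kappa,1-\kappa]$ into $\sqrt m$ equal intervals. For each midpoint $\xi_0$, take a copy of the model of Theorem 2 with $m$ hypotheses and its own set of observations. The union has $K=m^{3/2}$ hypotheses and is $\delta$-separated.

The first decision identifies the true copy, after which the beliefs are those of that copy alone. For every $\xi$ in the interval, some copy has $T(\xi)\ge m/(2\delta^2)$. For large $m$, Theorem 2(a) then gives $m-1$ hypotheses with $\mathbb E_k\,\pi_{k,n}\le\varepsilon$ for all $n\le4K^{2/3-\varepsilon}$. Therefore

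$$L(\xi)\ge\frac{m-1}{K}\cdot\frac12\cdot4K^{2/3-\varepsilon}\ge K^{1/3-\varepsilon}.\qquad\square$$

Our last result shows that either of two changes to the system removes the delay. In both cases the social belief is conditioned on all the public information.

**Theorem 3** *Consider any $\delta$-separated data model with $K$ hypotheses.*

*(a) If the type of each agent is disclosed with its decision, or if $\xi=1$, the total loss is at most $1+2(1+\ln K)/(\xi\delta^2)$.*

*(b) Let $0<h\le\min\{\xi,1-\xi\}$. Suppose that the types stay hidden, but an independent fair public coin sets each agent's probability of being non-prudent to $\xi+h$ or $\xi-h$. Then the total loss is at most $1+4(1+\ln K)/(h\delta)^2$.*

*Proof:* See the appendix. □

## 5. THE CONSTRUCTION

In this section, we define the data model of Theorem 2. Let $\mathcal A=\mathbb F_2^d$ and $\mathcal A^*=\mathcal A\setminus\{0\}$. We use the Hadamard code $u_{ki}=(-1)^{k\cdot i}$, which has two properties:

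- For $k\in\mathcal A^*$, we have $\sum_{i\in\mathcal A^*}u_{ki}=-1$.
- For $j\ne k$, we have $u_{ji}\ne u_{ki}$ for exactly $K/2$ indices $i$, all of them in $\mathcal A^*$.

Let $\beta=4\delta/\kappa$, and note that $\beta\le1/1000$. The possible observations are a symbol $z$ and the pairs $(\circ,i)$, $(+,i)$, $(-,i)$ for $i\in\mathcal A^*$. The table gives the probabilities of the pairs, multiplied by $K$, and the non-prudent decisions.

| $y$ | $K\phi_k(y)$ for $k\in\mathcal A^*$ | $K\phi_0(y)$ | non-prudent decision |
|---|---|---|---|
| $(\circ,i)$ | $\frac14\big(1+\frac\beta K\mathbf 1_{k=i}\big)$ | $\frac18$ | $i$ |
| $(+,i)$ | $(1-\xi_0)\beta\,(2+u_{ki}+45\cdot\mathbf 1_{k=i})$ | $(1-\xi_0)\beta$ | $i$ |
| $(-,i)$ | $\beta\,(2-u_{ki}+12\cdot\mathbf 1_{k=i})$ | $16\beta$ | $0$ |

The symbol $z$ has the remaining probability. We call $(+,i)$ and $(-,i)$ the *signed* observations.

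By the first property of the code, the total probability of each row is the same for all $k\in\mathcal A^*$. These totals are at most $1/4$, $3\beta$ and $3\beta$, respectively. Hence $\phi_k(z)$ is the same for all $k\in\mathcal A^*$, and it exceeds $1/2$. Also,

$$\phi_0(z)-\phi_k(z)\ge\frac{K-1}{8K}-17\beta>0,$$

so the non-prudent decision at $z$ is $0$. All the probabilities are positive, and their ratios across hypotheses are at most $48$. In particular, the social belief always has full support.

The mechanism is as follows. The hypothesis $\mathcal H_0$ is soon discredited, but the non-prudent agents keep choosing it after $(-,i)$. The prudent agents choose $i$ instead, as long as the belief is roughly uniform on $\mathcal A^*$. Both types choose $i$ after $(+,i)$. For $k,i\in\mathcal A^*$, the signed observations then contribute to $l_k(i)$ the amount

$$\phi_k(+,i)+(1-\xi)\phi_k(-,i)=\frac\beta K\Big[2(2-\xi-\xi_0)+(\xi-\xi_0)u_{ki}+M\mathbf 1_{k=i}\Big],\tag{9}$$

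where $M=45(1-\xi_0)+12(1-\xi)\le57$. At $\xi=\xi_0$, the code disappears from (9).

The observations $(\circ,i)$ keep this state from ending in a herd. They make uninformative decisions so common that decision $i$ raises the belief in $\mathcal H_i$ only by a factor $1+O(\delta)$. A signed private observation easily outweighs this factor.

## 6. CONCLUSIONS

In this paper we bounded the duration of social learning with prudent and non-prudent agents in terms of the number of hypotheses. For $\delta$-separated data models, fixed $\xi\in(0,1)$ and small $\delta$, the worst total loss lies between the orders $K^{1-O(\delta)}/(\delta^2\ln K)$ and $K/\delta^2$. The loss is logarithmic in $K$ when the types are disclosed or $\xi$ is publicly randomized. We did not determine whether the factor $K^{O(\delta)}\ln K$ between the bounds can be removed, nor the optimal dependence on $\xi$ as $\xi\to0$.

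## 7. APPENDIX

We prove four lemmas and then the theorems. The first two lemmas concern general data models.

**Lemma 1** *Suppose that, after every history and for all $j\ne k$, the distributions of the next public observation under $\mathcal H_j$ and $\mathcal H_k$ have Bhattacharyya coefficient at most $1-\gamma$, where $\gamma>0$. Then $1-\mathbb E\,\pi_{\theta,n}\le Ke^{-\gamma n}$, and the total loss is at most $1+(1+\ln K)/\gamma$.*

*Proof:* Identity (7) holds for any public observation, so the expectation of $V$ after $n$ steps is at most $(K-1)(1-\gamma)^n$. The first claim follows from (8). The total loss is then at most $1+\int_0^\infty\min\{1,Ke^{-\gamma t}\}\,dt=1+(1+\ln K)/\gamma$. □

**Lemma 2** *For a $\delta$-separated data model and every belief $\pi$,*

$$V(\pi)-\mathbb E\,[V(\pi')\mid\pi]\ge\frac{\xi^2\delta^2}{30}\min\{1,V(\pi)/2\}.$$

*Proof:* We may assume that $\pi$ is not a point mass. Let

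$$w_k=\sqrt{\pi_k},\qquad W=\sum_kw_k,\qquad\bar x=\frac1W\sum_kw_kx_k,\qquad J=\sum_kw_k\|x_k-\bar x\|^2.$$

By (7), the left side of the claim equals $W^2(1-\|\bar x\|^2)=WJ$.

Let $a$ maximize $\pi_a$, and set $\mu=\min\{w_a,W-w_a\}$ and $s=\sqrt{J/\mu}$. Then $\|x_a-\bar x\|\le s$. The other indices have total weight at least $\mu$, so some $b\ne a$ also has $\|x_b-\bar x\|\le s$. By (6), $\mathrm{TV}(l_a,l_b)\le2s$.

We measure the possible cancellation in decision $i$ by

$$e_i=\min\big\{\xi\,(Q_b(i)-Q_a(i))^+,\ (1-\xi)R_a(i)\big\},\qquad D=\sum_ie_i.$$

From (4), $l_b(i)-l_a(i)\ge\xi(Q_b(i)-Q_a(i))-(1-\xi)R_a(i)$. It follows that

$$\xi(Q_b(i)-Q_a(i))^+\le e_i+(l_b(i)-l_a(i))^+.$$

Summing over $i$ and using (2), we get

$$\xi\delta\le D+2s.\tag{10}$$

Next we bound $D$. Let $e_i>0$. Then (5) implies that $i\ne a$ and $\pi_i>0$. With $r=\pi_a/\pi_i\ge1$, it also implies that

$$l_i(i)-l_a(i)\ge\xi(Q_b(i)-Q_a(i))+(1-\xi)(r-1)R_a(i)\ge re_i.$$

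Let $t=e_i/l_a(i)$, which lies in $(0,1]$. We have

$$\sqrt{1+rt}-1=\frac{rt}{\sqrt{1+rt}+1}\ge\frac{t\sqrt r}{1+\sqrt2}.$$

Because $w_ir\ge w_a$, this gives

$$w_i\big(x_i(i)-x_a(i)\big)^2\ge\frac{w_a}{(1+\sqrt2)^2}\cdot\frac{e_i^2}{l_a(i)}.\tag{11}$$

We sum (11) over the indices with $e_i>0$. By the Cauchy–Schwarz inequality, the right sides add up to at least $w_aD^2/(1+\sqrt2)^2$. Since $w_i\le w_a$, the left sides add up to at most

$$2\sum_{i\ne a}w_i\big(x_i(i)-\bar x(i)\big)^2+2w_a\sum_i\big(x_a(i)-\bar x(i)\big)^2\le2J.$$

Hence $D\le(2+\sqrt2)s$. By (10), $\xi^2\delta^2\le(4+\sqrt2)^2s^2\le30J/\mu$, and so $WJ\ge W\mu\,\xi^2\delta^2/30$.

Finally, $Ww_a\ge\sum_kw_k^2=1$, and $V=W^2-1\le W^2-w_a^2\le2W(W-w_a)$. Therefore $W\mu\ge\min\{1,V/2\}$. □

The next two lemmas concern the data model of Section 5, with $\xi\in[\kappa,1]$ and a belief $\pi$ of full support.

**Lemma 3** *The data model is $\delta$-separated. Moreover,*

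*(a) $\mathrm{TV}(l_0,l_k)\ge\kappa/9$ for all $k\in\mathcal A^*$;*

*(b) $\mathrm{TV}(l_a,l_b)\ge\kappa\delta|\xi-\xi_0|$ for all $a\ne b$ in $\mathcal A$.*

*Proof:* Let $U$ consist of $z$ and the observations $(-,i)$. This is the set on which a non-prudent agent decides $0$. For every $k\in\mathcal A^*$, we have $\phi_0>\phi_k$ on $U$ and $\phi_0\le\phi_k$ outside $U$. The first row of the table therefore gives

$$Q_0(0)-Q_k(0)\ge\frac{K-1}{8K}\ge\frac19\ge\delta.$$

For distinct $a,b\in\mathcal A^*$, at least $K/2-2$ indices $i\notin\{a,b\}$ have $u_{ai}\ne u_{bi}$. For each of them, $|Q_a(i)-Q_b(i)|=2(1-\xi_0)\beta/K$. Hence $\mathrm{TV}(Q_a,Q_b)\ge\kappa\beta/4=\delta$, and the model is $\delta$-separated.

(a) It suffices to show that $R_0(0)\ge R_k(0)$. Let $S$ be the set on which a prudent agent decides $0$. If $S\subseteq U$, the inequality is clear. Otherwise, a prudent agent decides $0$ at an observation where $\phi_0$ is smallest, so $\pi_0=\max_j\pi_j$. Then $U\subseteq S$. Thus $\phi_0\le\phi_k$ on the complement of $S$, and the inequality holds again.

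(b) By (a), we may assume that $a,b\in\mathcal A^*$. Call $k\in\mathcal A^*$ a *receiver* if a prudent agent decides $k$ at some signed observation $(\pm,i)$ with $i\ne k$. We first show that there are at most $2d+1$ receivers.

List $\mathcal A^*$ as $k_1,k_2,\dots$ in decreasing order of belief, using the tie-breaking order for equal beliefs. Let

$$F_t=\{i\in\mathbb F_2^d:\ u_{k_1i}=\dots=u_{k_ti}=-1\}.$$

Suppose that $t\ge2$ and that $k_t$ is chosen at $(+,i)$ with $i\ne k_t$. Then $\phi_{k_t}(+,i)$ is strictly larger than the likelihood of every earlier hypothesis in the list. By the table, $i\in F_{t-1}\setminus F_t$. The sets $F_t$ are nested, each is an affine subspace or is empty, and $F_1$ has dimension $d-1$. They can therefore shrink at most $d$ times. The same argument applies to $(-,i)$, with $+1$ in place of $-1$. Counting $k_1$ as well, we get at most $2d+1$ receivers.

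Now take the $K/2$ indices $i$ with $u_{ai}\ne u_{bi}$. Discard the receivers, the indices $a$ and $b$, and the prudent decisions at $(\circ,a)$ and $(\circ,b)$. Since $d\ge7$, at least $K/2-2d-5\ge K/4$ indices remain. For a remaining $i$, every observation other than $(\pm,i)$ that can lead to decision $i$ is equally likely under $\mathcal H_a$ and $\mathcal H_b$. Let $\sigma_\pm\in\{0,1\}$ indicate whether a prudent agent decides $i$ at $(\pm,i)$. Then

$$l_a(i)-l_b(i)=\frac\beta K(u_{ai}-u_{bi})\,g,\qquad g=(1-\xi_0)\big(\xi+(1-\xi)\sigma_+\big)-(1-\xi)\sigma_-.$$

If $\sigma_-=1$, the table gives $\pi_j\le15\pi_i$ for all $j$. Then $46\pi_i>3\pi_j$ for all $j$, and so $\sigma_+=1$. Hence $g$ is one of $(1-\xi_0)\xi$, $1-\xi_0$ and $\xi-\xi_0$. In each case $|g|\ge\kappa^2|\xi-\xi_0|$, and therefore

$$\mathrm{TV}(l_a,l_b)\ge\frac12\cdot\frac K4\cdot\frac{2\beta}K\,\kappa^2|\xi-\xi_0|=\kappa\delta|\xi-\xi_0|.\qquad\square$$

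We call a belief *flat* if $\pi_j\le4\pi_k$ for all $j,k\in\mathcal A^*$. We call it *trapped* if it is flat and $\pi_0\le\pi_k/2$ for all $k\in\mathcal A^*$. Let

$$\lambda=\frac{250\beta}\kappa=\frac{1000\,\delta}{\kappa^2}\le\frac12,\qquad v=\lambda^2\Big((\xi-\xi_0)^2+\frac1K\Big)=\frac{10^6}{\kappa^4T(\xi)}.$$

**Lemma 4** *Let $j,k\in\mathcal A^*$ and $f(i)=l_j(i)/l_k(i)-1$.*

*(a) If $\pi$ is flat, then $|f(i)|\le\lambda$ for all $i\in\mathcal A$.*

*(b) If $\pi$ is trapped, then $\sum_il_k(i)f(i)^2\le v$.*

*Proof:* The non-prudent decisions at $(\circ,i)$ and $z$ give

$$l_k(i)\ge\frac\kappa{4K}\quad(i\in\mathcal A^*),\qquad l_k(0)\ge\frac\kappa2.\tag{12}$$

At every unsigned observation, $|\phi_j-\phi_k|\le(\beta/K)\phi_k$. So the unsigned observations contribute at most $(\beta/K)\,l_k(i)$ to $|l_j(i)-l_k(i)|$, whatever decisions they lead to.

(a) Let $\pi$ be flat. At $(\pm,i)$, the likelihood of $\mathcal H_i$ is at least $13/3>4$ times that of any other hypothesis in $\mathcal A^*$. Thus every agent decides $i$ or $0$ there. For $i\in\mathcal A^*$, the signed observations then contribute at most $(47+14)\beta/K$ to $|l_j(i)-l_k(i)|$. For $i=0$, they contribute at most $6\beta$, which bounds their total probability. By (12),

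$$|f(i)|\le\frac\beta K+\frac{244\beta}\kappa\le\lambda.$$

(b) Let $\pi$ be trapped. Since $16\pi_0<13\pi_i$, a prudent agent decides $i$ at both $(+,i)$ and $(-,i)$. So (9) is the contribution of the signed observations to $l_k(i)$ for $i\in\mathcal A^*$. Their contribution to $l_k(0)$ is $\xi\sum_i\phi_k(-,i)$, which does not depend on $k\in\mathcal A^*$.

We split $l_j(i)-l_k(i)$ into the unsigned part, the code term of (9) and the indicator term of (9). The last term is nonzero only for $i\in\{j,k\}$. By (12),

$$\sum_il_k(i)f(i)^2\le3\left[\frac{\beta^2}{K^2}+K\cdot\frac{4K}\kappa\Big(\frac{2\beta(\xi-\xi_0)}K\Big)^2+2\cdot\frac{4K}\kappa\Big(\frac{57\beta}K\Big)^2\right].$$

The right side is at most $78000\,(\beta^2/\kappa)\big((\xi-\xi_0)^2+1/K\big)$. This is at most $v$, because $\kappa\le1/2$. □

**Proof of Theorem 1:** By Lemma 2 and (8), the expectation of $V$ decreases from step $n$ to step $n+1$ by at least $(\xi^2\delta^2/30)(1-\mathbb E\,\pi_{\theta,n})$. The function $V$ is nonnegative and starts at $K-1$. Summing over $n$ gives the theorem. □

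**Proof of Theorem 2:** We start with (a). Fix $k\in\mathcal A^*$, work under $\mathcal H_k$, and let $\rho_{j,n}=\pi_{j,n}/\pi_{k,n}$. By (4), decision $i$ multiplies $\rho_{j,n}$ by $l_j(i)/l_k(i)$.

Let $n_0=\lfloor1/(6\lambda)\rfloor$. We have $|\ln(1+f)|\le2\lambda$ whenever $|f|\le\lambda$. By Lemma 4(a) and induction, the belief is flat up to time $n_0$, with

$$|\ln\rho_{j,n}|\le2\lambda n\le\tfrac13\qquad(j\in\mathcal A^*,\ n\le n_0).\tag{13}$$

Let $\tau$ be the first time $n\ge n_0$ at which $\rho_{0,n}>1/4$, or $|\ln\rho_{j,n}|>2/3$ for some $j\in\mathcal A^*$. Since $e^{2/3}<2$, the belief is trapped for $n_0\le n<\tau$. We bound the probabilities of the two ways of stopping.

First, by Lemma 3(a) and (6), $\sqrt{\rho_{0,n}}$ is a nonnegative supermartingale with mean at most $(1-\kappa^2/162)^n$. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P_k\big(\rho_{0,n}>\tfrac14\text{ for some }n\ge n_0\big)\le2e^{-\kappa^2n_0/162}\le3e^{-1/(C\delta)}.\tag{14}$$

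Second, let $p=9\ln K$ and $q\in\{p,-p\}$. For $|f|\le\lambda$, the second derivative of $(1+f)^q$ is at most $p(p+1)e^{2\lambda(p+2)}\le2p^2K^{36\lambda}$. Hence

$$(1+f)^q\le1+qf+p^2K^{36\lambda}f^2.$$

In Lemma 4, we have $\sum_il_k(i)f(i)=0$. Therefore, for $j\in\mathcal A^*$ and $n_0\le n<\tau$,

$$\mathbb E_k\big[\rho_{j,n+1}^{\,q}\mid\alpha_{1:n}\big]\le\rho_{j,n}^{\,q}\big(1+p^2K^{36\lambda}v\big).\tag{15}$$

Let $N=1/(81\,vK^{36\lambda}\ln K)$. For $n_0\le n\le N$, (13) and (15) give

$$\mathbb E_k\,\rho_{j,n\wedge\tau}^{\,q}\le e^{p/3}\exp\big(Np^2K^{36\lambda}v\big)=Ke^{p/3}.$$

By Markov's inequality, $\rho_{j,n\wedge\tau}^{\,q}$ exceeds $e^{2p/3}$ with probability at most $Ke^{-p/3}=K^{-2}$. A union bound over $j$ and $q$, together with (14), yields

$$\mathbb P_k(\tau\le n)\le\frac2K+3e^{-1/(C\delta)}.$$

This also holds for $n<n_0$, where the left side is zero. When $\tau>n$, we have $\pi_{k,n}\le e^{2/3}/(K-1)\le2/K$. Thus $\mathbb E_k\,\pi_{k,n}\le4/K+3e^{-1/(C\delta)}$ for all $n\le N$. Substituting the values of $\lambda$ and $v$ shows that $N\ge T(\xi)/(CK^{C\delta}\ln K)$, which proves (a).

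Statement (b) is trivial for $\xi=\xi_0$. Otherwise it follows from Lemma 3(b), (6) and Lemma 1, with $\gamma=\kappa^2\delta^2(\xi-\xi_0)^2/2$.

For the lower bound in (c), we average (a) over the prior. For $n\le N$, this gives $\mathbb E\,\pi_{\theta,n}\le5/K+3e^{-3}<1/2$. Hence $L(\xi)\ge N/2$.

For the upper bound in (c), there are two cases. If $(\xi-\xi_0)^2\ge1/K$, Lemma 1 gives $L(\xi)\le1+4(1+\ln K)T(\xi)/\kappa^2$. Otherwise $T(\xi)\ge K/(2\delta^2)$, and Theorem 1 gives $L(\xi)\le60\,T(\xi)/\kappa^2$. Since $T(\xi)\ge1$, both bounds are at most $C\,T(\xi)\ln K$. □

**Proof of Theorem 3:** In (a), the public observation is the pair of the type and the decision. Its Bhattacharyya coefficient under $\mathcal H_j$ and $\mathcal H_k$ is

$$\xi\sum_i\sqrt{Q_j(i)Q_k(i)}+(1-\xi)\sum_i\sqrt{R_j(i)R_k(i)}\le1-\frac{\xi\delta^2}2,$$

and Lemma 1 applies. When $\xi=1$, disclosing the types changes nothing.

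In (b), the public observation is the pair of the coin and the decision. The distribution $R_k$ does not depend on the current coin. So the two possible action likelihoods are $l_k^\pm=(\xi\pm h)Q_k+(1-\xi\mp h)R_k$, and they satisfy

$$(1-\xi+h)\,l_k^+-(1-\xi-h)\,l_k^-=2hQ_k.$$

The numbers $1-\xi\pm h$ are nonnegative, and their sum is at most $2$. By (2) and the triangle inequality, at least one of $\mathrm{TV}(l_j^+,l_k^+)$ and $\mathrm{TV}(l_j^-,l_k^-)$ is at least $h\delta$. By (6), the Bhattacharyya coefficient of the public observation is at most $1-h^2\delta^2/4$, and Lemma 1 applies. □
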